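\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\meane}{\overline{\varepsilon}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Pull}{\textsc{Pull}}

\title{One Value per Tree Edge: Optimal Privacy Amplification\\ for Gossip Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In noisy gossip averaging, every node perturbs its value once and then repeatedly takes convex combinations with its neighbors. Cyffers, Even, Bellet and Massouli\'e, who named this algorithm \emph{Muffliato}, bounded its mean pairwise privacy loss by counting messages. Their bound matches a trusted curator up to a factor $\tilde O(d/\sqrt{\lambda})$ or $\tilde O(1/\lambda)$, where $d$ is the maximum degree and $\lambda$ the spectral gap. On every connected graph, we determine the best factor achievable by any sequence of gossip matrices, up to an additive one. It lies between $d^\star$ and $d^\star+1$, where $d^\star$ is the smallest maximum degree of a spanning tree. It is thus at most $3$ on rings, tori, hypercubes and complete graphs. The upper bound uses the unmodified algorithm, reaches exact consensus, and gives pairwise losses that decay with the distance. We also attain a factor $O(d^\star)$ in a number of rounds that is close to optimal when $d^\star$ is bounded, and we carry the gain over to strongly convex optimization.
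\end{abstract}

\section{Introduction}

In decentralized learning, users are the nodes of a graph and train a model by exchanging messages along its edges. The basic operation is averaging, and it is usually done by gossip \cite{boyd}: each node keeps a single value, which it replaces at every round by a convex combination of the values around it.

These messages depend on private data. If each of the $n$ users adds enough noise to publish its value, the squared error on the mean is $n$ times that of a trusted curator. A participant, however, sees only the messages addressed to it. Cyffers et al.\ \cite{muff} introduced pairwise network differential privacy to exploit this, and applied it to \emph{Muffliato}, which is one injection of Gaussian noise followed by an arbitrary sequence of gossip matrices. Their main theorem charges an observer for every message it receives. For a given mean privacy loss, the error then exceeds the curator's by a factor $\tilde O(d/\sqrt{\lambda_W})$ for synchronous gossip and $\tilde O(1/\lambda_W)$ for randomized gossip. These factors are polynomial in $n$ on rings and tori, and logarithmic even on expanders.

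We ask how private this algorithm can be on a given graph. What an observer learns is measured by the dimension of the span of its messages, which can be far smaller than their number. We construct gossip matrices for which all the messages on an edge are combinations of three fixed averages, however often the edge is used. A node then learns one value per incident edge of a spanning tree, plus at most one more. Conversely, every sequence of gossip matrices that connects the nodes leaks one value per incident edge of some spanning tree.

\subsection{Contributions and outline of the paper}

Let $d^\star$ be the smallest maximum degree of a spanning tree of the graph.

\emph{\textbf{(i)}} On every connected graph, we give gossip matrices with which \emph{Muffliato} reaches exact consensus and matches the curator up to a factor $d^\star+1$, with no hidden constant or logarithm (Theorem~\ref{thm:tree}, Corollary~\ref{cor:tradeoff}). We have $d^\star\le\min(d,\lceil 2/\lambda_W\rceil+2)$, so this improves both rates of \cite{muff}. The loss between two nodes decays as the inverse of their distance.

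\emph{\textbf{(ii)}} No sequence of gossip matrices has a factor below $d^\star$, on any graph (Theorem~\ref{thm:lower}). For exact consensus, the extra unit and the order of the decay are both necessary on paths (Proposition~\ref{prop:path}).

\emph{\textbf{(iii)}} The construction in (i) takes fewer than $2n^2$ rounds. For every fixed $\gamma>0$, a second construction has factor $O(d^\star)$ and takes $O(d^\star\tau^{1+\gamma}\log^2 n)$ rounds, where $\tau$ is the best mixing time of \emph{any} sequence of gossip matrices on the graph (Theorem~\ref{thm:fast}).

\emph{\textbf{(iv)}} For gradient descent with condition number $\kappa$, we replace the factor $\kappa d/\sqrt{\lambda_W}$ in the excess risk bound of \cite{muff} by $d^\star+1$ (Theorem~\ref{thm:gd}).

\subsection{Related work}

\emph{Privacy analysis of gossip.} Network differential privacy is due to Cyffers and Bellet \cite{cb}, and its pairwise version to \cite{muff}. El Mrini et al.\ \cite{attacks} wrote the view of a node as a linear system and used it to reconstruct the values of distant nodes. Koskela and Kulkarni \cite{kk} and Bellet et al.\ \cite{mf} treat the view as a projected Gaussian mechanism. Proposition~\ref{prop:exact} is a special case of their accounting, and we do not claim it as new. With a fixed matrix and fresh noise at every round, \cite{kk} also obtains the curator's rate against an observer of a single node's state. This requires a spectral condition, which fails for a constant fraction of the pairs on a ring. These works take the gossip matrices as given, whereas we optimize over them.

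\emph{Protocols other than gossip.} Pairwise canceling noise \cite{gopa,decor} recovers the curator's accuracy, with a worst-case guarantee, when the honest nodes stay connected. It is also elementary that nodes with additional memory can sum along a tree and broadcast the result, each receiving one value per tree edge. We claim no advantage over such protocols, and our lower bound does not cover them. Our subject is the algorithm of \cite{muff}, where the noise is independent and a node's single value serves as its state, its message and its output.

\emph{Finite-time consensus and routing.} Finitely many stochastic matrices suffice for exact averaging on every connected graph \cite{ko,hsj}, and $O(\log n)$ matchings suffice on complete graphs \cite{takezawa}. These works do not bound what the nodes observe. Our faster construction uses permutation routing by matchings \cite{acg}, random intermediate destinations \cite{valiant}, and the selection of random-walk paths by the local lemma \cite{bfu}.

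\section{Setting and Pairwise Network Differential Privacy}

We follow the model of \cite{muff}. Section~\ref{sec:gossip} describes the algorithm, and Section~\ref{sec:pndp} the measures of privacy and utility.

\subsection{Gossip Schedules}\label{sec:gossip}

Let $G=(\cV,\cE)$ be a connected graph with $n\ge2$ nodes, maximum degree $d$ and distance function $\dist$. For a spanning tree $\cT$, let $d_\cT(v)$ be the degree of $v$ in $\cT$, and put $d_\cT=\max_v d_\cT(v)$ and $d^\star=\min_\cT d_\cT$. A \emph{gossip matrix} is a symmetric nonnegative matrix $W$ with $W\one=\one$ whose off-diagonal entries vanish outside the edges. Its spectral gap is $\lambda_W=1-\|W-\one\one^\top/n\|$.

\begin{definition}[Schedule]
A schedule with $T$ rounds is a public, data-independent sequence of edge sets $\cE_t\subseteq\cE$ and gossip matrices $W_t$ on $(\cV,\cE_t)$, for $0\le t<T$. Write $W_{0:t}=W_{t-1}\cdots W_0$. The schedule is \emph{connected} if $(\cV,\bigcup_t\cE_t)$ is connected, and \emph{exact} if $W_{0:T}=\one\one^\top/n$.
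\end{definition}

Node $v$ has an input $x_v\in\R$, and the goal is to estimate the mean $\bar x$. \emph{Muffliato} computes
\[
x^0=y=x+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I_n),\qquad x^{t+1}=W_tx^t .
\]
In round $t$, node $v$ receives $x_w^t$ for each $\{v,w\}\in\cE_t$. Its output is $x_v^T$. With an exact schedule, all nodes output the mean $\bar y$ of $y$. With a schedule that is not connected, the error is unbounded as $x$ varies.

Our schedules are made of \emph{exchanges}. An exchange of weight $\beta\in[0,1]$ on an edge replaces the values $(a,b)$ of its endpoints by $((1-\beta)a+\beta b,\ \beta a+(1-\beta)b)$. For $\beta=1$ it is a \emph{swap}. Any set of exchanges on disjoint edges is a gossip matrix.

\subsection{Privacy and Utility}\label{sec:pndp}

Nodes are honest but curious. The view $\mathcal O_v(x)$ of node $v$ consists of $x_v$, $\eta_v$ and the messages it receives. The view in \cite{muff} omits $\eta_v$, so our upper bounds hold for that view too. Fix $\alpha>1$ and $\Delta>0$, and let $D_\alpha$ denote the R\'enyi divergence \cite{mironov}. Write $x\sim_u x'$ if $x$ and $x'$ differ only at $u$, and by at most $\Delta$.

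\begin{definition}[Pairwise and mean privacy loss \cite{muff}]
For $u\ne v$, set
\[
\eps_{u\to v}=\sup_{x\sim_u x'}D_\alpha\big(\mathcal O_v(x)\,\|\,\mathcal O_v(x')\big),\qquad
\meane_v=\frac1n\sum_{u\ne v}\eps_{u\to v},\qquad \meane=\max_v\meane_v .
\]
\end{definition}

Publishing $y_u$ would cost $\eps_0=\alpha\Delta^2/(2\sigma^2)$. We measure utility by $\Err(x)=\frac1n\sum_v\E(x_v^T-\bar x)^2$. As in \cite{muff}, we impose $\meane\le\eps$ and compare with a curator who runs the Gaussian mechanism with budget $\eps$, and whose error is
\[
\Err_{\rm cur}=\frac{\alpha\Delta^2}{2n^2\eps}.
\]
The mean loss is a summary of the pairwise guarantees. The worst pair always has loss $\eps_0$, because the first message sent by $u$ is $y_u$.

\section{Private Gossip Averaging}

We first express the privacy loss of any schedule through a dimension. We then minimize this dimension, prove a matching lower bound, and reduce the number of rounds.

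\subsection{General Privacy Analysis}

Every value held by a node is a linear form in $y$, and we identify it with its vector of coefficients. Let $U_v\subseteq\R^n$ be the span of the basis vector $e_v$ and of the messages received by $v$. It contains every value that $v$ ever holds. Let $\Pi_v$ be the orthogonal projection onto $U_v$, and call $r_v=\dim U_v-1$ the \emph{leakage} to $v$.

\begin{proposition}[cf.\ \cite{kk,mf}]\label{prop:exact}
Every schedule satisfies $\eps_{u\to v}=\eps_0\|\Pi_ve_u\|^2$ and $\meane_v=\eps_0\,r_v/n$.
\end{proposition}

A proof is given in Appendix~\ref{app:general}. If $v$ receives $T_v$ messages then $r_v\le T_v$, which recovers the bound $\meane_v\le\eps_0T_v/n$ of \cite{muff}.

\begin{remark}[The pairwise formula of \cite{muff}]
Theorem~1 of \cite{muff} adds up the divergences of the individual messages. The messages share their noise, so this sum need not bound the loss of a given pair. Take the path $1,2,3$ with both edge weights $1/3$, and $T=2$. Node $1$ receives $y_2$ and $(y_1+y_2+y_3)/3$. The sum for the pair $3\to1$ is $\eps_0/3$, while the loss is $\eps_0$, or $\eps_0/2$ if $\eta_1$ is left out of the view. We do not use that formula.
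\end{remark}

\subsection{Gossip on a Spanning Tree}

\begin{theorem}[Upper bound]\label{thm:tree}
For every spanning tree $\cT$ of $G$, there is an exact schedule made of fewer than $2n^2$ exchanges such that, for all distinct nodes $u$ and $v$,
\[
\meane_v\le\frac{\alpha\Delta^2}{2n\sigma^2}\big(d_\cT(v)+1\big),\qquad
\eps_{u\to v}\le\frac{\alpha\Delta^2}{2\sigma^2}\cdot\frac1{\max(1,\dist(u,v)-1)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:tree}, and we describe the schedule here. Root $\cT$ and order the children of each node. For a node $w$ with parent $v$, let $B_w$ be the subtree of $w$. Let $A_w$ consist of $v$ and the subtrees of the earlier siblings of $w$, and let $M_w=A_w\cup B_w$. Write $a_w,b_w,m_w$ for the means of $y$ on $A_w,B_w,M_w$, and put $p_w=|A_w|$ and $q_w=|B_w|$. If $p_w>1$, then $w$ has a previous sibling $w^-$, and $A_w=M_{w^-}$. If $q_w>1$, then $w$ has a last child $w^+$, and $B_w=M_{w^+}$.

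The edge $\{v,w\}$ will turn $p_w$ copies of $a_w$ and $q_w$ copies of $b_w$ into $p_w+q_w$ copies of $m_w$, one at a time, with $w$ storing the remainder. The next input is always taken on the side of $m_w$ opposite to the remainder, so one exchange produces exactly $m_w$. The alias method \cite{walker} pairs surpluses with deficits in a similar way. Each copy of $m_w$ leaves toward the root, and a copy of $\bar y$ takes its place.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1: the tree schedule.}

\smallskip
\emph{Phase 1.} For each non-root node $w$ in postorder, perform an exchange of weight $q_w/(p_w+q_w)$ between $w$ and its parent, and set $i_w=p_w-1$ and $j_w=q_w-1$.

\smallskip
\emph{Phase 2.} Call $\Pull(w_0)$ a total of $n-1$ times, where $w_0$ is the last child of the root.

\smallskip
$\Pull(w)$. Let $v$ be the parent of $w$, and let $k=i_wq_w-j_wp_w$.
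\begin{enumerate}
\item[(a)] If $i_w=j_w=0$, swap on $\{v,w\}$.
\item[(b)] Otherwise, if $k\ge0$: call $\Pull(w^-)$, exchange on $\{v,w\}$ with weight $q_w/(q_w+k)$, and decrease $i_w$ by one.
\item[(c)] Otherwise: swap on $\{v,w\}$, call $\Pull(w^+)$, exchange on $\{v,w\}$ with weight $|k|/(p_w+|k|)$, and decrease $j_w$ by one.
\end{enumerate}
\end{minipage}}
\medskip

The counters and the weights depend only on the tree. Every message on $\{v,w\}$ will lie in the span of $a_w$, $b_w$ and $\bar y$.

\begin{remark}[Counting messages cannot give Theorem~\ref{thm:tree}]
Consider the sum of the entropies, in bits, of the rows of $W_{0:t}$. A mixture of $k+1$ distributions has entropy at most the weighted mean of their entropies plus $\log_2(k+1)\le k$. Since $W_t$ is doubly stochastic, the sum grows by at most one per message. In an exact schedule it goes from $0$ to $n\log_2n$. Hence $\max_vT_v\ge\log_2n$ on every graph.
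\end{remark}

\subsection{Optimality}

\begin{theorem}[Lower bound]\label{thm:lower}
For every connected schedule on $G$, there is a spanning tree $\cT$ such that
\[
\meane_v\ge\frac{\alpha\Delta^2}{2n\sigma^2}\,d_\cT(v)\qquad\text{for all }v\in\cV.
\]
\end{theorem}

This is proved in Appendix~\ref{app:general}. Together, Theorems~\ref{thm:tree} and~\ref{thm:lower} describe which leakage budgets can be met simultaneously at all nodes, up to one unit per node. For a uniform budget they give the following trade-off.

\begin{cor}[Optimal privacy-utility trade-off]\label{cor:tradeoff}
Let $\eps>0$. Any connected schedule and noise level with $\meane\le\eps$ satisfy $\Err(x)\ge d^\star\Err_{\rm cur}$ for all $x$. Some exact schedule and noise level satisfy $\meane\le\eps$ and $\Err(x)=(d^\star+1)\Err_{\rm cur}$ for all $x$. Moreover, for every gossip matrix $W$ on $G$ with $\lambda_W>0$,
\[
d^\star\le\min\big(d,\ \lceil 2/\lambda_W\rceil+2\big).
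\]
\end{cor}

A graph with a Hamiltonian path has $d^\star\le2$, which gives the last three columns of Table~\ref{tab}. In general, a spanning tree with $d_\cT\le d^\star+1$ can be found in polynomial time \cite{fr}, and so can a schedule with factor $d^\star+2$.

\begin{table}[t]
\centering
\caption{Upper bounds on $\Err/\Err_{\rm cur}$ under the constraint $\meane\le\eps$. The first two rows come from Table~1 of \cite{muff}. No connected schedule goes below $d^\star$.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
\textbf{Graph}&Arbitrary&Expander&$C$-Torus&Complete&Ring\\
\midrule
Synchronous \cite{muff}&$\tilde O(d/\sqrt{\lambda_W})$&$\tilde O(1)$&$\tilde O(Cn^{1/C})$&$\tilde O(n)$&$\tilde O(n)$\\
Randomized \cite{muff}&$\tilde O(1/\lambda_W)$&$\tilde O(1)$&$\tilde O(n^{2/C})$&$\tilde O(1)$&$\tilde O(n)$\\
Algorithm 1&$d^\star+1$&$O(1)$&$3$&$3$&$3$\\
\bottomrule
\end{tabular}
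\end{table}

The smallest value of $\max_vr_v$ over exact schedules is therefore $d^\star$ or $d^\star+1$. The first case occurs on stars, where $r_v\le n-1=d^\star$. The second occurs on paths.

\begin{proposition}\label{prop:path}
On the path $1,\dots,n$ with $n\ge5$, every exact schedule has $\max_vr_v\ge3$, and $\eps_{1\to v}\ge\eps_0/\dist(1,v)$ for all $v\neq1$.
\end{proposition}

\subsection{Faster Schedules}

Let $\tau$ be the least $T$ such that some schedule on $G$ has all entries of $W_{0:T}$ at least $1/(2n)$. Every exact schedule has at least $\tau$ rounds, regardless of privacy. The entries of $W^t$ are within $(1-\lambda_W)^t$ of $1/n$, so $\tau\le\lceil\ln(2n)/\lambda_W\rceil$ for every gossip matrix with $\lambda_W>0$.

\begin{theorem}[Leakage and number of rounds]\label{thm:fast}
For every spanning tree $\cT$ of $G$ and every integer $s\ge1$, there is an exact schedule with
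\[
r_v=O\big(s\,(d_\cT(v)+s)\big)\quad\text{for all }v,\qquad
T=O\big(s^3(d_\cT+s)\,\tau^{1+3/s}\log^2n\big),
\]
where the constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:fast}. For fixed $s$ and an optimal tree, the trade-off is within a constant of the optimum on every graph. On expanders we obtain a constant factor in $O(\log^{3+3/s}n)$ rounds. On a $C$-torus, applying Lemma~\ref{lem:basic}(b) along each axis gives leakage $O(Cs)$ in $O(Cs\,n^{(1+1/s)/C})$ rounds, close to the time taken by Chebyshev-accelerated gossip. On general graphs the accelerated method can be faster than our schedules, since it uses negative coefficients and is not subject to the lower bound $\tau$.

\section{Private Decentralized Optimization}

Suppose that node $v$ holds a function $\phi_v:\R^D\to\R$, and that $\phi=\frac1n\sum_v\phi_v$ is $\mu$-strongly convex and $L$-smooth, with minimizer $\theta^\star$. Let $\kappa=L/\mu$. Assume that changing the data of a node changes its gradient by at most $\Delta_\phi$ in norm, at every point. We run \emph{Muffliato}-GD \cite{muff} from a public point $\theta^0$, with an exact schedule. At iteration $t$, each node $v$ draws a fresh $\xi_v^t\sim\mathcal N(0,\sigma^2I_D)$, and the schedule averages the vectors $\theta^t-\nu(\nabla\phi_v(\theta^t)+\xi_v^t)$. All nodes obtain the same $\theta^{t+1}$.

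\begin{theorem}[Privacy and utility of gradient descent]\label{thm:gd}
Suppose that the schedule has $r_v\le r$ for all $v$. Let $\eps>0$ and $\Lambda\ge1$, and set $\nu=1/(2L)$, $J=\lceil2\kappa\Lambda\rceil$ and $\sigma^2=J\alpha\Delta_\phi^2r/(n\eps)$. Then $2J$ iterations satisfy $\meane\le\eps$, and $\theta^{\rm out}=\frac1J\sum_{t=J}^{2J-1}\theta^t$ satisfies
\[
\E\big[\phi(\theta^{\rm out})-\phi(\theta^\star)\big]\le(\Lambda+2)\,\frac{\alpha D\Delta_\phi^2\,r}{\mu n^2\eps}+\mu\|\theta^0-\theta^\star\|^2e^{-\Lambda}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gd}. With Theorem~\ref{thm:tree} and a logarithmic $\Lambda$, the excess risk is $\tilde O(\alpha D\Delta_\phi^2d^\star/(\mu n^2\eps))$ after $\tilde O(\kappa)$ gradient steps. Theorem~6 in the revised version of \cite{muff} has $\kappa d/\sqrt{\lambda_W}$ in place of $d^\star$. Its factor $\kappa$ accounts for gradients that keep leaking during later iterations, which exact consensus prevents.

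\section{Conclusion}

The best privacy-utility trade-off of \emph{Muffliato} is determined, up to an additive one, by the degrees of the spanning trees of the graph. The optimal schedules have to be computed from the graph, and, like \cite{muff}, we assume reliable links and exact arithmetic. We leave open whether leakage $O(d^\star)$ is possible in $\tilde O(\tau)$ rounds, and which graphs allow leakage exactly $d^\star$.

\begin{thebibliography}{99}\small
\bibitem{decor} Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. \emph{ICML}, 2024.
\bibitem{acg} N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. \emph{SIAM J. Discrete Math.} 7(3), 1994.
\bibitem{as} N. Alon, J. Spencer. \emph{The Probabilistic Method}. Wiley.
\bibitem{mf} A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Ler\'ev\'erend, F. Ta\"iani. Unified privacy guarantees for decentralized learning via matrix factorization. \emph{ICLR}, 2026. arXiv:2510.17480.
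\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inf. Theory} 52(6), 2006.
\bibitem{bfu} A. Broder, A. Frieze, E. Upfal. Static and dynamic path selection on expander graphs: a random walk approach. \emph{Random Struct. Algorithms} 14(1), 1999.
\bibitem{cb} E. Cyffers, A. Bellet. Privacy amplification by decentralization. \emph{AISTATS}, 2022.
\bibitem{muff} E. Cyffers, M. Even, A. Bellet, L. Massouli\'e. Muffliato: peer-to-peer privacy amplification for decentralized optimization and averaging. \emph{NeurIPS}, 2022. arXiv:2206.05091.
\bibitem{attacks} A. El Mrini, E. Cyffers, A. Bellet. Privacy attacks in decentralized learning. \emph{ICML}, 2024.
\bibitem{fr} M. F\"urer, B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. \emph{J. Algorithms} 17(3), 1994.
\bibitem{hsj} J. Hendrickx, G. Shi, K. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. \emph{IEEE Trans. Autom. Control} 60(4), 2015.
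\bibitem{karaganis} J. Karaganis. On the cube of a graph. \emph{Canad. Math. Bull.} 11, 1968.
\bibitem{ko} C.-K. Ko, X. Gao. On matrix factorization and finite-time average-consensus. \emph{IEEE CDC}, 2009.
\bibitem{kk} A. Koskela, T. Kulkarni. Differential privacy of decentralized learning: centralized rate conditions and nearly tight guarantees. arXiv:2505.19969.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. \emph{IEEE CSF}, 2017.
\bibitem{gopa} C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. \emph{Machine Learning} 111, 2022.
\bibitem{takezawa} Y. Takezawa, R. Sato, H. Bao, K. Niwa, M. Yamada. Beyond exponential graph: communication-efficient topologies for decentralized learning via finite-time convergence. \emph{NeurIPS}, 2023.
\bibitem{valiant} L. Valiant, G. Brebner. Universal schemes for parallel communication. \emph{STOC}, 1981.
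\bibitem{walker} A. Walker. An efficient method for generating discrete random variables with general distributions. \emph{ACM Trans. Math. Softw.} 3(3), 1977.
\bibitem{win} S. Win. On a connection between the existence of $k$-trees and the toughness of a graph. \emph{Graphs Combin.} 5, 1989.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas and Notations}

We write $\one_S$ for the indicator vector of a set $S$. Every gossip matrix preserves the sum of the values. Besides Hall's marriage theorem and the adaptive composition of R\'enyi differential privacy \cite{mironov}, we use the following known results.

\begin{lemma}[Gaussian mechanism \cite{mironov}]\label{lem:gauss}
$D_\alpha(\mathcal N(a,\sigma^2I)\,\|\,\mathcal N(b,\sigma^2I))=\alpha\|a-b\|^2/(2\sigma^2)$.
\end{lemma}

\begin{lemma}[Win \cite{win}]\label{lem:win}
Let $k\ge3$ be an integer and let $G$ be connected. If $G-S$ has at most $(k-2)|S|+2$ components for every set $S$ of nodes, then $G$ has a spanning tree of maximum degree at most $k$.
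\end{lemma}

\begin{lemma}[Routing by matchings \cite{acg}]\label{lem:acg}
On a connected graph with $N$ nodes, every permutation of the values can be realized in at most $3N$ rounds of swaps on disjoint edges.
\end{lemma}

\begin{lemma}[Local lemma {\cite[Ch.~5]{as}}]\label{lem:lll}
Consider finitely many events. Suppose that each event $A$ is mutually independent of the events outside some family that contains $A$ and whose probabilities sum to at most $1/4$. Then with positive probability none of the events occurs.
\end{lemma}

The last statement is the general local lemma with weights $2\PP(A)$.

\section{General Privacy Analysis (Proposition~\ref{prop:exact}, Theorem~\ref{thm:lower})}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Since $e_v\in U_v$, the matrix $\Pi=\Pi_v-e_ve_v^\top$ is an orthogonal projection of rank $r_v$, and $\Pi e_v=0$. The view of $v$ and the triple $(x_v,\eta_v,\Pi y)$ determine each other. The vector $\Pi y$ is independent of $\eta_v$. It is Gaussian on the range of $\Pi$, with mean $\Pi x$ and covariance $\sigma^2I$. Lemma~\ref{lem:gauss} gives $\eps_{u\to v}=\eps_0\|\Pi e_u\|^2=\eps_0\|\Pi_ve_u\|^2$ for $u\ne v$. Finally, $\sum_{u\ne v}\|\Pi e_u\|^2=\operatorname{tr}\Pi=r_v$.
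\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
List the edges of $\bigcup_t\cE_t$ by the round of their first use, breaking ties arbitrarily. Starting from the empty forest, add each edge in turn unless it closes a cycle. The schedule is connected, so this yields a spanning tree $\cT$.

Fix $v$, and let $\{v,w_1\},\dots,\{v,w_k\}$ be its tree edges in order of insertion. Let $t_j$ be the round in which $\{v,w_j\}$ is first used, and let $C_j$ be the component of $w_j$ in the forest just before this edge is added. At that moment $C_j$ is disjoint from the component of $v$, which contains $C_1,\dots,C_{j-1}$. So the sets $\{v\},C_1,\dots,C_k$ are pairwise disjoint.

Every edge used before round $t_j$ precedes $\{v,w_j\}$ in the list, so none of them leaves $C_j$. The message $x^{t_j}_{w_j}$ is therefore a probability vector supported on $C_j$. These $k$ messages and $e_v$ are nonzero vectors of $U_v$ with disjoint supports. Hence $r_v\ge k=d_\cT(v)$, and Proposition~\ref{prop:exact} concludes.
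\end{proof}

\section{Gossip on a Spanning Tree (Theorem~\ref{thm:tree})}\label{app:tree}

\subsection{Utility Analysis}

For a non-root node $w$, put $\delta_w=(b_w-a_w)/(p_w+q_w)$. Then
\begin{equation}\label{eq:ab}
a_w=m_w-q_w\delta_w,\qquad b_w=m_w+p_w\delta_w .
\end{equation}

\emph{Phase 1.} By induction along the postorder, when $w$ is treated it holds $b_w$ and its parent holds $a_w$. The exchange gives $m_w$ to the parent. It leaves at $w$ the value $a_w+b_w-m_w=m_w+(p_w-q_w)\delta_w$, and $w$ takes no further part in the phase. At the end of the phase, the root holds $\bar y$ and every other node $w$ holds
\begin{equation}\label{eq:inv}
m_w+(i_wq_w-j_wp_w)\,\delta_w ,
\end{equation}
because $i_w=p_w-1$ and $j_w=q_w-1$.

\emph{Phase 2} is governed by the following lemma.

\begin{lemma}\label{lem:pull}
Let $w$ have parent $v$. Suppose that, after Phase 1, $\Pull(w)$ is called at most $|M_w|-1$ times, that $v$ holds $\bar y$ at the start of each call, and that the values and counters of $M_w\setminus\{v\}$ change only during these calls. Then:
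\begin{enumerate}
\item each call is well defined, involves only nodes of $M_w$, and ends with $m_w$ at $v$;
\item for each $z\in M_w\setminus\{v\}$, the messages between $z$ and its parent lie in $\operatorname{span}(a_z,b_z,\bar y)$;
\item after $|M_w|-1$ calls, all nodes of $M_w\setminus\{v\}$ hold $\bar y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|M_w|$ and drop the subscript $w$. Suppose that $i,j\ge0$ are not both zero. Then $k\ge0$ forces $i>0$, and $k<0$ forces $j>0$. The counters thus stay nonnegative. In case (b) we have $p>1$, so $w^-$ exists. In case (c) we have $q>1$, so $w^+$ exists. Of the first $|M|-2$ calls, exactly $p-1$ are in case (b) and $q-1$ are in case (c). Call number $|M|-1$ is in case (a).

We have $p-1=|M_{w^-}|-1$ and $q-1=|M_{w^+}|-1$ when these nodes exist. The nodes of $A\setminus\{v\}$ are touched only within the calls to $\Pull(w^-)$, and those of $B\setminus\{w\}$ only within the calls to $\Pull(w^+)$. So the induction hypothesis applies to these calls, provided that the relevant parent holds $\bar y$ when they start. We check this below, together with the fact that $w$ holds the value \eqref{eq:inv}, namely $m+k\delta$, at the start of each call.

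In case (b), $v$ is the parent of $w^-$ and holds $\bar y$. After $\Pull(w^-)$ it holds $m_{w^-}=a=m-q\delta$, and $w$ still holds $m+k\delta$. The exchange of weight $q/(q+k)$ gives $m$ to $v$ and $m+(k-q)\delta$ to $w$. This is \eqref{eq:inv} with $i$ decreased by one.

In case (c), the swap moves $m+k\delta$ to $v$ and $\bar y$ to $w$, which is the parent of $w^+$. The call $\Pull(w^+)$ does not involve $v$, and it leaves $m_{w^+}=b=m+p\delta$ at $w$. The exchange of weight $|k|/(p+|k|)$ gives $m$ to $v$ and $m+(k+p)\delta$ to $w$. This is \eqref{eq:inv} with $j$ decreased by one.

In case (a) we have $k=0$. The swap gives $m$ to $v$ and $\bar y$ to $w$.

This proves the first claim. Every message on $\{v,w\}$ was $\bar y$ or a combination of $m$ and $\delta$, so the second claim follows by induction. After the last call, $w$ holds $\bar y$, and so do the nodes of $A\setminus\{v\}$ and $B\setminus\{w\}$, by induction.
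\end{proof}

For the last child $w_0$ of the root, $M_{w_0}=\cV$ and $m_{w_0}=\bar y$. The root therefore holds $\bar y$ before and after each call of Phase 2, and Lemma~\ref{lem:pull} shows that the schedule is exact. Each $\Pull(w)$ is called $|M_w|-1$ times, so the edge above $w$ is used at most $1+2(|M_w|-1)<2n$ times. The total number of exchanges is less than $2n^2$.

\subsection{Privacy Analysis}

Fix $v$. Partition $\cV$ into the following cells: $\{v\}$, the subtrees $B_w$ of the children of $v$, and, if $v$ is not the root, the sets $A_v$ and $\cV\setminus M_v$ (omitting the latter if it is empty). There are at most $d_\cT(v)+2$ cells. Let $\widehat U_v$ be the span of their indicator vectors.

The set $\cV$ is a union of cells. So are $A_w$ and $B_w$, both when $w$ is a child of $v$ and when $w=v$. The messages of Phase 1 on the edge above $w$ are $a_w$ and $b_w$, and those of Phase 2 are covered by Lemma~\ref{lem:pull}. Hence $U_v\subseteq\widehat U_v$, and $r_v\le d_\cT(v)+1$.

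If $u\ne v$ lies in the cell $S$, the projection of $e_u$ onto $\widehat U_v$ is $\one_S/|S|$. So $\|\Pi_ve_u\|^2\le1/|S|$. The cell $S$ contains all nodes of the tree path from $u$ to $v$, except $v$ and possibly the parent of $v$. Thus $|S|\ge\max(1,\dist(u,v)-1)$. Proposition~\ref{prop:exact} now gives Theorem~\ref{thm:tree}. \qed

\subsection{Optimality (Corollary~\ref{cor:tradeoff}, Proposition~\ref{prop:path})}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The outputs average to $\bar y$. By convexity, $\Err(x)\ge\E(\bar y-\bar x)^2=\sigma^2/n$, with equality for exact schedules. By Theorem~\ref{thm:lower}, $\meane\le\eps$ forces $\sigma^2\ge\alpha\Delta^2d^\star/(2n\eps)$. By Theorem~\ref{thm:tree}, the choice $\sigma^2=\alpha\Delta^2(d^\star+1)/(2n\eps)$ suffices.

Clearly $d^\star\le d$. Let $S\subseteq\cV$, and let $C$ be a component of $G-S$ with $|C|\le n/2$. Then
\[
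\sum_{u\in C,\,w\in S}W_{uw}=\one_C^\top(I-W)\one_C\ge\lambda_W|C|\big(1-|C|/n\big)\ge\lambda_W/2 .
\]
The left-hand sides sum to at most $|S|$ over all components, and at most one component has more than $n/2$ nodes. So $G-S$ has at most $2|S|/\lambda_W+1$ components, and Lemma~\ref{lem:win} applies with $k=\lceil2/\lambda_W\rceil+2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Let $v\ge2$. The final value of $v$ is $\bar y$, so $\one\in U_v$. In round $t$, the sum of the values on $\{1,\dots,v-1\}$ changes by $(W_t)_{v-1,v}(x_v^t-x_{v-1}^t)$, which lies in $U_v$. This sum ends at $(v-1)\bar y$, so its initial value $\one_{\{1,\dots,v-1\}}$ lies in $U_v$. It follows that $\|\Pi_ve_1\|^2\ge1/(v-1)$.

The first message of node $3$ is $e_3$, and it goes to some $v\in\{2,4\}$. For $n\ge5$, the vectors $e_3$, $e_v$, $\one_{\{1,\dots,v-1\}}$ and $\one$ are linearly independent in both cases. Hence $r_v\ge3$.
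\end{proof}

\section{Faster Schedules (Theorem~\ref{thm:fast})}\label{app:fast}

In this appendix, every round that we construct consists of exchanges on disjoint edges. A node \emph{handles} the values it holds or receives. The \emph{width} of a stage of a schedule is the largest dimension spanned by the values that one node handles during that stage. The width of a whole schedule is thus $\max_vr_v+1$. We use three immediate facts. Width is subadditive over consecutive stages. Running a schedule on arbitrary linear forms in $y$ does not increase its width. A stage whose participants start with values in a $k$-dimensional space has width at most $k$.

We build a schedule of width $O(s)$ on an auxiliary graph $\Gamma$, and then simulate it on $G$.

\subsection{Building Blocks}

\begin{lemma}[Block exchange]\label{lem:block}
In a connected graph with $N$ nodes, let $X$ and $Y$ be disjoint sets of equal size, whose nodes hold $a$ and $b$ respectively. Suppose that the graph has a matching with $|X|$ edges. For any $\beta\in[0,1]$, in $6N+1$ rounds one can give $(1-\beta)a+\beta b$ to all of $X$ and $\beta a+(1-\beta)b$ to all of $Y$, while every other node ends with its initial value.
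\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:acg} to place one value from $X$ and one from $Y$ on each edge of the matching. Perform the exchanges, and undo the permutation.
\end{proof}

\begin{lemma}[Complete graphs and paths]\label{lem:basic}
Let $N,s\ge1$ be integers.
\begin{enumerate}
\item[(a)] The complete graph on $N$ nodes has an exact schedule with at most $3\lfloor\log_2N\rfloor+1$ rounds.
\item[(b)] The path on $N$ nodes has an exact schedule of width at most $8s+2$ with $O(sN^{1+1/s})$ rounds.
\end{enumerate}
\end{lemma}

Part (a) is a weak form of a result of \cite{takezawa}. We include it because the two proofs share a step.

\begin{proof}
Suppose first that $N=2^h$. For (a), average along the $h$ directions of a hypercube in turn. For (b), write $N=k_1\cdots k_s$ with integers $k_j\le2^{\lceil h/s\rceil}\le2N^{1/s}$. Before level $j$, the path is divided into blocks of $N_j=k_1\cdots k_{j-1}$ nodes, and the values are constant on each block. At level $j$, split the blocks into runs of $k_j$ consecutive ones. On all runs in parallel, execute Algorithm~1 for the path with $k_j$ nodes, with blocks in place of nodes. Implement each exchange by Lemma~\ref{lem:block} on the union of the two blocks. A node handles only combinations of values that its block handles in Algorithm~1, so the level has width at most $4$. It takes $O(k_j^2N_j)=O(k_jN)$ rounds. The $s$ levels have total width at most $4s$.

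For other $N$, let $N'$ be the power of two with $N'<N<2N'$. Average the first $N'$ nodes, and then the last $N'$. Now the first $N-N'$ nodes hold a common value $a$, and the others hold a common value $b$. Perform exchanges of weight $N'/N$ between the first $N-N'$ nodes and the next $N-N'$. This takes one round in case (a), and one block exchange in case (b). It gives the overall mean to the first $N-N'$ nodes. Averaging the last $N'$ nodes again gives it to the others. The last two steps stay in $\operatorname{span}(a,b)$, so the width in case (b) is at most $8s+2$.
\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
Let $\Gamma$ be a graph on $\cV$. Assign to each of its edges a \emph{route}, which is a simple path in $G$ with the same endpoints and at most $\ell$ nodes. Suppose that each node $v$ lies on $c_v\le c$ routes. Then a schedule on $\Gamma$ with $T$ rounds and width $R$ yields a schedule on $G$ with the same final values, at most $2c\ell^2T$ rounds, and $\dim U_v\le(2c_v+1)R$ for all $v$.
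\end{lemma}

\begin{proof}
Fix an orientation $z_1,\dots,z_k$ of each route. To simulate an exchange between $z_1$ and $z_k$, move the value of $z_1$ to $z_{k-1}$ by swaps, exchange on $\{z_{k-1},z_k\}$, and undo the swaps. This takes at most $2\ell$ rounds and restores the interior nodes. A route meets at most $\ell(c-1)$ others, so the routes split greedily into $c\ell$ classes of disjoint routes. Simulate each round of $\Gamma$ one class at a time. The exchanges of a round commute, so the result is correct.

Let $U_z^\Gamma$ be the span of the values handled by $z$ in the schedule on $\Gamma$. Between two classes, every node $z$ holds a value in $U_z^\Gamma$. During a simulated exchange, $z_i$ handles only its own value, that of $z_{i+1}$ if $i<k$, and the inputs and outputs of the exchange, which lie in $U_{z_1}^\Gamma$. So $U_v$ is contained in the sum of $U_v^\Gamma$ and of two such spaces per route through $v$.
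\end{proof}

\subsection{The Auxiliary Graph}

\emph{An ordering of the nodes.} We use the classical ordering behind the Hamiltonicity of the cube of a tree \cite{karaganis}. Let $t_0,\dots,t_{2n-2}$ be a depth-first walk around $\cT$, starting at the root. It visits each $v$ at most $d_\cT(v)+1$ times. Put $\pi_1=t_0$, and for $1\le i<n$ let $\pi_{i+1}$ be the deeper of $t_{2i-1}$ and $t_{2i}$. The steps $t_{2i-1}\to t_{2i}$ are those from odd to even depth, and they cross each tree edge exactly once. Hence $\pi_1,\dots,\pi_n$ lists each node once.

For $1\le|i-j|\le3$, join $\pi_i$ and $\pi_j$ in $\Gamma$ by a \emph{local edge}, routed along $\cT$. The route is contained in a stretch of at most $7$ steps of the walk, and each position of the walk belongs to $O(1)$ of these stretches. So $v$ lies on $O(d_\cT(v))$ local routes.

\emph{Pairs, blocks and groups.} Let $Q$ be the least even integer with $Q\ge2\tau(24\tau)^{1/s}$, and set
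\[
H=3\lfloor\log_2n\rfloor+1,\qquad K=\lfloor n/(2QH)\rfloor,\qquad n'=2QHK .
\]
Since $Q=O(\tau^{1+1/s})$ and $(1+1/s)^2\le1+3/s$, we have
\begin{equation}\label{eq:time}
s(QH)^{1+1/s}+QH^2=O\big(s\,\tau^{1+3/s}\log^2n\big).
\end{equation}
If $K=0$, the theorem follows from Lemma~\ref{lem:basic}(b) on the path $\pi_1,\dots,\pi_n$, together with Lemma~\ref{lem:sim} and \eqref{eq:time}. We now assume $K\ge1$.

Split $\pi_1,\dots,\pi_{n'}$ into consecutive \emph{pairs}, the pairs into \emph{blocks} of $Q$ consecutive pairs, and the blocks into $K$ \emph{groups} of $H$ consecutive blocks. Block $(i,j)$ is the $j$th block of group $i$. The remaining $n-n'<2QH\le n'$ nodes form the \emph{tail}. By Lemma~\ref{lem:basic}(a), fix an exact schedule $\Sigma$ on the complete graph over $\{1,\dots,K\}$, padded with empty rounds so that its rounds are numbered $1,\dots,H$.

\emph{Wires.} For each exchange $\{i,i'\}$ in round $j$ of $\Sigma$, we choose a \emph{wire}: a simple path in $G$ from a node of block $(i,j)$ to a node of block $(i',j)$. Each block is an end of at most one wire.

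\begin{lemma}\label{lem:wires}
The wires can be chosen so that every node lies on at most $s$ of them.
\end{lemma}

\begin{proof}
Take a schedule $W_0,\dots,W_{\tau-1}$ as in the definition of $\tau$. Let $X_0,\dots,X_\tau$ be the Markov chain with these transition matrices and a uniform start. Each $X_t$ is uniform, and $\PP(X_0=u,X_\tau=z)\ge1/(2n^2)$ for all $u,z$. Let $h(u,z,v)$ be the probability that the chain visits $v$, given $X_0=u$ and $X_\tau=z$. Then
\[
\sum_{u,z}h(u,z,v)\le2n^2\,\PP(\text{the chain visits }v)\le2n(\tau+1).
\]
Draw the wires independently, as follows. Pick $u$ and $u'$ uniformly in the two blocks, and $z$ uniformly in $\cV$. Follow a conditioned trajectory from $u$ to $z$, then the reverse of one from $u'$ to $z$, and erase the loops. Let $P_e(v)$ be the probability that wire $e$ contains $v$. Each block has $2Q$ nodes and is used at most once, so
\[
\sum_eP_e(v)\le\frac1{2Qn}\sum_{u,z}h(u,z,v)\le\frac{\tau+1}{Q}\le(24\tau)^{-1/s},\qquad \sum_vP_e(v)\le2\tau+1\le3\tau .
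\]
For a set $F$ of $s+1$ wires, let $A_F$ be the event that they have a common node. For every wire $e$,
\[
\sum_{F\ni e}\PP(A_F)\le\sum_vP_e(v)\,\frac{\big(\sum_{e'}P_{e'}(v)\big)^s}{s!}\le\frac1{8\,s!}.
\]
The event $A_F$ is mutually independent of the events $A_{F'}$ with $F'\cap F=\emptyset$. The other events have total probability at most $(s+1)/(8\,s!)\le1/4$. Lemma~\ref{lem:lll} concludes.
\end{proof}

\emph{Stations and leaders.} Cut each wire into consecutive disjoint segments of $2s$ nodes, leaving fewer than $2s$ nodes over at the end. Call each pair, and each single node of the tail, a \emph{unit}. Any $k$ segments have $2sk$ incidences with nodes, and by Lemma~\ref{lem:wires} a unit accounts for at most $2s$ of them. So any $k$ segments meet at least $k$ units. By Hall's theorem, we can choose one node in each segment, called its \emph{station}, so that distinct segments have their stations in distinct units.

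In each pair, choose a node that is not a station and call it the \emph{leader}. The leaders of a block, and those of a group, form a path of local edges.

For each wire, list the leader of the pair where it starts, then its stations in order, then the leader of the pair where it ends. Join consecutive nodes of this list by edges of $\Gamma$. To route these edges, cut the wire at its stations into pieces of at most $4s$ nodes, extend its two ends to the leaders by local routes if necessary, and erase the loops. A node lies on at most $2s$ pieces, and each local route serves as an extension at most once. This completes the definition of $\Gamma$, and Lemma~\ref{lem:sim} applies with
\begin{equation}\label{eq:routes}
\ell=O(s),\qquad c_v=O(d_\cT(v)+s).
\end{equation}

\subsection{The Schedule}

\begin{lemma}[Averaging the leaders]\label{lem:leaders}
There is a stage $\cL$ on $\Gamma$, with $O(s(QH)^{1+1/s}+QH^2)$ rounds, that gives every leader the mean of the leaders' values and restores all other nodes. If, on each wire, the initial values of the stations span at most two dimensions, then $\cL$ has width $O(s)$.
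\end{lemma}

\begin{proof}
First average the leaders within each group, using Lemma~\ref{lem:basic}(b). Let $g_i^0$ be the resulting value in group $i$. Let $g_i^j$ be the value of $i$ after $j$ rounds of $\Sigma$ on the inputs $g_1^0,\dots,g_K^0$. The groups have equal size, so $g_i^H=g$ for all $i$, where $g$ is the mean over all leaders.

From now on we treat the $Q$ leaders of a block as one node. Lemma~\ref{lem:block} implements in $O(Q)$ rounds an exchange between consecutive blocks of a group. It also does so for two blocks joined by a wire, when applied to their leaders together with the stations of the wire. Indeed, these nodes induce a connected subgraph of $\Gamma$, there are at most $3\tau/2\le Q$ stations, and the two paths of leaders contain a matching with $Q$ edges because $Q$ is even. The stations are restored each time.

A \emph{wave} consists of the following steps, for $j=1,\dots,H$. Perform round $j$ of $\Sigma$ on the blocks $(1,j),\dots,(K,j)$, through the wires. Then, if $j<H$, swap the blocks $(i,j)$ and $(i,j+1)$ for all $i$. The block exchanges in one step involve disjoint nodes, so a wave takes $O(QH)$ rounds.

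Suppose that block $(i,1)$ holds $g_i^0$ for all $i$. Then a wave carries this value to position $H$, where it has become $g$, and moves the other values of the group back by one position. By induction, after $k\le H$ waves the last $k$ blocks of group $i$ hold $g$ and the others hold $g_i^0$. We run $H$ waves.

During all the waves, a leader of block $(i,j)$ handles only combinations of $g_i^0$, $g$, $g_i^{j-1}$ and, if a wire joins its block to $(i',j)$, of $g_{i'}^{j-1}$ and the initial values of the stations of that wire. Note that $g_i^j$ is such a combination. The stations of the wire handle only values in the same space. Under the stated assumption, the waves therefore have width at most $6$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Run the following stages on $\Gamma$.
\begin{enumerate}
\item On each wire, average the stations by Lemma~\ref{lem:basic}(b).
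\item Run $\cL$. The stations of each wire hold a single value, so the width is $O(s)$.
\item Average the tail by Lemma~\ref{lem:basic}(b), and swap within every pair. The nodes that are not leaders now hold at most two distinct values.
\item Run $\cL$ again, with width $O(s)$, and perform an exchange of weight $1/2$ within every pair. Now $\pi_1,\dots,\pi_{n'}$ hold a common value $a$, and the tail holds a common value $b$. If the tail is empty, stop.
\item Perform a block exchange of weight $n'/n$ between the tail and the $n-n'$ nodes that precede it. This gives the tail the value $(n'a+(n-n')b)/n=\bar y$. Then run $\cL$, swap within every pair, run $\cL$, and perform an exchange of weight $1/2$ within every pair. The tail keeps $\bar y$, and the first $n'$ nodes obtain a common value. This value is $\bar y$, since the sum is preserved. The whole stage stays in $\operatorname{span}(a,b)$.
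\end{enumerate}
This schedule is exact and has width $O(s)$. By \eqref{eq:time}, it has $O(s\,\tau^{1+3/s}\log^2n)$ rounds. Lemma~\ref{lem:sim}, with the parameters \eqref{eq:routes}, turns it into an exact schedule on $G$ with $r_v=O(s(d_\cT(v)+s))$. The number of rounds is multiplied by $O(s^2(d_\cT+s))$.
\end{proof}

\section{Private Decentralized Optimization (Theorem~\ref{thm:gd})}\label{app:gd}

\subsection{Utility Analysis}

We have $\theta^{t+1}=\theta^t-\nu(\nabla\phi(\theta^t)+\bar\xi^t)$, where $\bar\xi^t$ is centered and independent of the past, and $\E\|\bar\xi^t\|^2=V:=D\sigma^2/n$. Put $R_t=\E\|\theta^t-\theta^\star\|^2$ and $F_t=\E[\phi(\theta^t)-\phi(\theta^\star)]$. Strong convexity and smoothness give
\[
\langle\nabla\phi(\theta),\theta-\theta^\star\rangle\ge\phi(\theta)-\phi(\theta^\star)+\tfrac\mu2\|\theta-\theta^\star\|^2,\qquad
\|\nabla\phi(\theta)\|^2\le2L\big(\phi(\theta)-\phi(\theta^\star)\big).
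\]
With $\nu=1/(2L)$, it follows that $R_{t+1}\le(1-\mu\nu)R_t-\nu F_t+\nu^2V$. By the choice of $J$, we have $\Lambda\le\mu\nu J\le\Lambda+1$. Hence $R_J\le e^{-\Lambda}R_0+\nu V/\mu$. Summing the recursion over $J\le t<2J$ and using convexity,
\[
\E\big[\phi(\theta^{\rm out})-\phi(\theta^\star)\big]\le\frac{R_J}{\nu J}+\nu V\le\mu R_0e^{-\Lambda}+(\Lambda+2)\frac{V}{\mu J}.
\]
Finally, $V/(\mu J)=\alpha D\Delta_\phi^2r/(\mu n^2\eps)$.

\subsection{Privacy Analysis}

Fix $u\ne v$ and two datasets that differ at $u$. The schedule is exact, so the past view of $v$ determines the point $\theta^t$ from which \emph{every} node starts iteration $t$. Conditionally on that view, the iteration is a run of \emph{Muffliato} in dimension $D$ with fresh noise of variance $\nu^2\sigma^2$. Its inputs under the two datasets differ only at $u$, and by at most $\nu\Delta_\phi$ in norm. The proof of Proposition~\ref{prop:exact}, with $\Pi\otimes I_D$ in place of $\Pi$, bounds the conditional divergence by $\alpha\Delta_\phi^2\|\Pi_ve_u\|^2/(2\sigma^2)$. Under adaptive composition \cite[Proposition~1]{mironov}, these bounds add up over the $2J$ iterations. Summing over $u\neq v$ gives
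\[
\meane_v\le\frac{J\alpha\Delta_\phi^2\,r_v}{n\sigma^2}\le\eps,
\]
which completes the proof of Theorem~\ref{thm:gd}. \qed

\end{document}
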